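# Sharp speed limits for always convergent iterative M-estimators of location

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Klein and Yohai gave conditions under which the iteration $t\mapsto t+\sum\psi(x_i-t)/\sum r(x_i-t)$ converges, with asymptotic contraction factor $|\rho|$, once the sample size exceeds a random threshold. We determine how much speed must be given up to make this threshold nonrandom. We assume known scale, continuous symmetric errors with full support, and $\psi$ in a class of bounded odd functions containing those of Huber and Hampel. The function $r$ is bounded, piecewise continuous, and either nonnegative or even and vanishing at infinity. For even $r$, the infimum of $|\rho|$ is given by an optimal transport problem whose cost is the divided difference of $\psi$. If $r$ need not be even, the bound on $1-\rho$ doubles, and this factor is best possible. The lower bounds require only almost sure convergence, for infinitely many sample sizes, from the sample mean, or from the median if $\psi$ and $r$ vanish at infinity.

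**1. Introduction.** Suppose that $x_1,\dots,x_n$ are independent observations from $F(x-\theta)$. An M-estimator of $\theta$, in the sense of Huber (1964), is a root of

$$\sum_{i=1}^n\psi(x_i-t)=0. \tag{1.1}$$

Klein and Yohai (1979) studied the root that is actually computed, namely the limit of

$$t_{j+1}=t_j+\sum_{i=1}^n\psi(x_i-t_j)\Big/\sum_{i=1}^n r(x_i-t_j). \tag{1.2}$$

The familiar choices of $r$ are:

(i) $r=\psi'$, which gives the Newton-Raphson method;

(ii) $r=w$, where $w(x)=\psi(x)/x$, which gives iterated weighted least squares;

(iii) a constant, which includes iterated winsorization.

Put

$$\alpha=\int\psi'\,dF,\qquad \rho=1-\alpha\Big/\int r\,dF. \tag{1.3}$$

Suppose that $|\rho|<1$ and that $t_0$ is equivariant and strongly consistent. Under mild regularity conditions, Klein and Yohai proved that there is an almost surely finite $n_0$ such that (1.2) converges to a root for all $n\ge n_0$. They treated the linear model in Klein and Yohai (1981).

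This theorem does not tell us whether a given sample size is beyond $n_0$. It is natural to ask when $n_0$ can be made nonrandom, and how small $|\rho|$ can then be.

The usual guarantees of convergence on every sample rest on quadratic majorization. If $\Gamma'=\psi$ and

$$\Gamma(y)\le\Gamma(x)+\psi(x)(y-x)+r(x)(y-x)^2\quad\text{for all }x,y, \tag{1.4}$$

then no step of (1.2) increases $\sum\Gamma(x_i-t)$. When $\psi$ is odd and $w$ is nonincreasing on $(0,\infty)$, this covers the over-relaxed procedures $r=w/\omega$, $0<\omega<2$. For such arguments see Huber (1981, Section 7.8), Allain, Idier and Goussard (2006), and Peng, Kümmerle and Vidal (2023). Nikolova and Ng (2005) gave upper bounds for the convergence factors of procedures of types (ii) and (iii). De Leeuw and Lange (2009) showed that nonincreasing weights $w$ give the sharpest quadratic majorizer. That result compares majorizers only with one another. We know of no earlier lower bound for (1.2) that assumes convergence alone.

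Our starting point is the following condition: *for every $h>0$ there is $a=a(h)\in[0,1]$ such that, for all $x$,*

$$h\,[a\,r(x)+(1-a)\,r(x-h)]\ \ge\ a\,\psi(x)-(1-a)\,\psi(x-h). \tag{1.5}$$

The results below hold under the assumptions listed in Section 2. In Theorem 2.1 we show that (1.5), with an arbitrarily small margin, gives convergence on every sample and from every start. In Theorem 2.2 we show that if (1.5) fails even after null sets are ignored, then for all large $n$ the iterates oscillate forever with probability at least $e^{-Cn}$. The start here is the sample mean, or the median if $\psi$ and $r$ vanish at infinity.

To turn this into a speed limit, put

$$c(x,y)=\frac{\psi(x)-\psi(y)}{x-y},\qquad c(x,x)=\psi'(x),\qquad W=\sup E\,c(X,Y), \tag{1.6}$$

where the supremum is over all joint laws with both marginals equal to $F$. For symmetric $F$, the couplings $Y=X$ and $Y=-X$ give the mean denominators of (i) and (ii). Theorem 2.3 shows that, for symmetric $F$ and the starts just named, a nonrandom $n_0$ forces

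$$\rho\ge 1-2\alpha/W\quad\text{if $r$ is even},\qquad \rho\ge1-4\alpha/W\quad\text{in general}. \tag{1.7}$$

The first bound is sharp for each $\psi$ and $F$. If $2\alpha>W$, the Newton-Raphson value $\rho=0$ is therefore compatible with convergence on every sample.

Since $W\ge\int w\,dF$, the value of $1-\rho$ is at most twice, respectively four times, its value for weighted least squares. For example, let $F$ be standard normal and let the tuning constant $k$ tend to zero. Then (1.7) gives $1-\rho=O(1/\log(1/k))$ for the Huber function $\min(|x|,k)\operatorname{sgn}x$, and $1-\rho=O(k^2)$ for the sine function $\sin(x/k)1_{\{|x|\le k\pi\}}$.

The difference between the two bounds is real, although the estimation problem is symmetric. Theorem 2.4 shows that the constant 4 cannot be lowered, and that an asymmetric $r$ passes the first bound already for Huber's function at the normal distribution. Theorem 2.5 gives examples in which $\rho=0$ is attainable while (1.4) forces $\rho$ to be close to 1.

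Theorem 2.1 remains valid when the residuals are divided by a positive preliminary scale estimate. The lower bounds are proved only for known scale. We make no claim about the median as a start unless $\psi$ and $r$ vanish at infinity.

**2.** By equivariance we take $\theta=0$. The iteration (1.2) stops if it reaches a root of (1.1). A zero denominator at any other point counts as failure to converge. We write $\|\cdot\|$ for the supremum norm, and use the following assumptions.

A.1 – $\psi$ is odd, continuous, not identically zero and nonnegative on $(0,\infty)$, with a finite limit $\psi_\infty$ at $+\infty$. Outside a finite set it has a bounded continuous derivative, which tends to zero at infinity. On the finite set we put $\psi'=0$.

A.2 – $r$ is bounded, continuous outside a finite set, and positive on some open interval. Either $r\ge0$, or $r$ is even and tends to zero at infinity.

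A.3 – $F$ is continuous and gives positive mass to every open interval.

A.4 – Either $t_0$ is the sample mean, or $t_0$ is the sample median and both $\psi$ and $r$ tend to zero at $\pm\infty$.

A.5 – $F$ is symmetric and $\alpha>0$.

The Huber, Hampel, sine and biweight functions satisfy A.1. Under A.1, the functions $\psi'$, $w$ and the positive constants satisfy A.2.

Call $r$ *universally convergent* if (1.2) converges to a root of (1.1) for every $n$, every sample and every $t_0$. Call $r$ *reliable*, for a given $F$ and initial estimator, if (1.2) converges with probability one for infinitely many $n$. Universal convergence implies reliability, and so does the existence of a nonrandom $n_0$.

**Theorem 2.1.** *Assume A.1. Let $r$ be bounded, nonnegative, and positive wherever $\psi\neq0$. If $\kappa r$ satisfies condition (1.5) for some $0<\kappa<1$, then $r$ is universally convergent.*

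**Theorem 2.2.** *Assume A.1 to A.4. Suppose that for some $h>0$ no $a\in[0,1]$ makes (1.5) true for almost all $x$. Then there are disjoint compact intervals $I,J$ and a constant $C$ such that, for all large $n$,*

$$P(t_j\in I\text{ for all even }j,\ \ t_j\in J\text{ for all odd }j)\ge e^{-Cn}.$$

Thus, under A.1 to A.4, a continuous positive $r$ obeys a dichotomy. Either $(1+\varepsilon)r$ is universally convergent for every $\varepsilon>0$, or $r$ fails with positive probability at every large sample size.

**Theorem 2.3.** *Assume A.1, A.3 and A.5.*

(i) *If A.2 and A.4 hold and $r$ is reliable, then $\int r\,dF\ge W/4$. If $r$ is also even, then $\int r\,dF\ge W/2$. Hence (1.7) holds.*

(ii) *For every $\gamma>W/2$ there is a universally convergent $r\ge 0$ with $\int r\,dF=\gamma$ which is even, continuous and tends to zero at infinity. Hence the infimum of $|\rho|$ over the even procedures in (i) is $\max(0,1-2\alpha/W)$.*

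(iii) *If $w$ is nonincreasing on $(0,\infty)$, and $w(0)=w(0+)$, then $W=\int w\,dF$. In (ii) one may then take $r=w/\omega$ with $\omega=W/\gamma<2$.*

**Theorem 2.4.** (i) *Assume A.1. Suppose that $\psi$ is continuously differentiable near a point $x_0>0$ with $\psi(x_0)>0$ and $\psi'(x_0)=0$. For every $\varepsilon>0$ there are an $F$ satisfying A.3 and A.5, and a universally convergent $r$ satisfying A.2, such that*

$$\int r\,dF<(1/4+\varepsilon)W\qquad\text{and}\qquad 0<\rho<1.$$

*If $\psi$ has compact support, $r$ may be chosen with compact support.*

(ii) *Let $\psi$ be any Huber function and $F$ any centered normal distribution. There is a continuous, positive, bounded and universally convergent $r$ with $\int r\,dF<W/2$.*

**Theorem 2.5.** *Let $F$ be standard normal. For every $\varepsilon>0$ there is a nondecreasing $\psi$ satisfying A.1 for which some even universally convergent $r$ has $\rho=0$, while every bounded measurable $r$ satisfying (1.4) has $\rho>1-\varepsilon$.*

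The proofs use four lemmas. The first is a form of the Kantorovich duality theorem.

**Lemma 2.1.** (Villani (2009), Theorem 5.10(i)) *Let $c$ be bounded and upper semicontinuous on $\mathbb R^2$. The supremum of $E\,c(X,Y)$ over joint laws with both marginals $F$ equals the infimum of $\int(u+v)\,dF$ over bounded continuous $u,v$ such that $u(x)+v(y)\ge c(x,y)$ for all $x,y$.*

Coppel (1955) proved that all orbits of a continuous self-map of a compact interval converge if the map has no cycle of period two. The next lemma adapts the ordering argument behind that theorem, and needs no continuity.

**Lemma 2.2.** *Let $(t_j)$ be a real sequence with $d_j=|t_{j+1}-t_j|>0$. Call $j$ rising if $t_{j+1}>t_j$ and falling otherwise. Suppose that, for some $0<\kappa<1$,*

$$\min(d_j,d_k)\le\kappa(t_k-t_j) \tag{2.1}$$

*whenever $j$ is rising, $k$ is falling and $t_j<t_k$. Then $(t_j)$ is eventually monotone or convergent.*

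*Proof.* We claim that if $j$ is rising, all later terms exceed $t_j$. Otherwise, let $k>j$ be the first index with $t_{k+1}\le t_j$. Then $t_k>t_j$, so $k$ is falling. Let $i\ge j$ be the first index with $t_{i+1}\ge t_k$. Then $i<k$ and

$$t_{k+1}\le t_j\le t_i<t_k\le t_{i+1}.$$

So $i$ is rising and $\min(d_i,d_k)\ge t_k-t_i$, contrary to (2.1). In the same way, all terms after a falling index $k$ are smaller than $t_k$.

Suppose that both kinds of index occur infinitely often. By the claim, the rising terms increase to a limit $u$, the falling terms decrease to a limit $v$, and $u\le v$. Let $j\to\infty$ through rising indices followed by falling ones, and let $k\to\infty$ through falling indices followed by rising ones. Then $d_j$, $d_k$ and $t_k-t_j$ all tend to $v-u$. By (2.1), $u=v$. ∎

A cycle of (1.2) does not by itself prove Theorem 2.2, since it may be repelling and reached with probability zero. As in the study of Newton's method for polynomials (see Smale (1985)), we need a failure that survives perturbation.

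For continuous functions $\Psi,R$, put $T(t)=t+\Psi(t)/R(t)$. A *trap* for $(\Psi,R)$ is a pair of disjoint compact intervals $I,J$ such that $R$ has no zero on $I\cup J$ and

$$T(I)\subset\operatorname{int}J,\qquad T(J)\subset\operatorname{int}I.$$

These properties persist under all perturbations of $\Psi$ and $R$, continuous or not, that are uniformly small enough on $I\cup J$.

**Lemma 2.3.** *Let $\Psi$ and $R\ge0$ be continuously differentiable, with $\Psi,\Psi'$ bounded and $t\Psi(t)\le0$ for large $|t|$. Suppose that, for some $h>0$,*

$$\Psi(0)>hR(0),\qquad -\Psi(h)>hR(h). \tag{2.2}$$

*Then $(\Psi,R+\lambda)$ has a trap for some $\lambda>0$.*

*Proof.* Put $T_\lambda(t)=t+\Psi(t)/(R(t)+\lambda)$ and, for $s<t$,

$$\Lambda(s,t)=\min\Big\{\frac{\Psi(s)}{t-s}-R(s),\ \frac{-\Psi(t)}{t-s}-R(t)\Big\}.$$

For $\lambda>0$ we have

$$\lambda<\Lambda(s,t)\iff T_\lambda(s)>t\ \text{ and }\ T_\lambda(t)<s, \tag{2.3}$$

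and the same holds with weak inequalities. Let $\lambda^*=\sup\Lambda$. Then $\lambda^*>0$ by (2.2), and averaging the two entries of $\Lambda$ gives $\lambda^*\le\|\Psi'\|/2$.

The pairs with $\Lambda\ge\lambda^*/2$ form a bounded set. Indeed, $\Psi(s)>0$ bounds $s$ above, $\Psi(t)<0$ bounds $t$ below, and $t-s\le2\|\Psi\|/\lambda^*$. So the limits of maximizing sequences for $\Lambda$ form a nonempty compact set. Choose in it a point $(s,t)$ with $s$ as small as possible, and a maximizing sequence $(s_m,t_m)\to(s,t)$. Write $\lambda_m=\Lambda(s_m,t_m)$ and $T=T_{\lambda^*}$. Passing to the limit gives $T(s)\ge t$ and $T(t)\le s$. We claim that

$$T(s)=t,\quad T(t)=s,\quad T'(s)<0,\quad T'(t)<0. \tag{2.4}$$

If $s=t$, the equalities are clear. The slope of $T_{\lambda_m}$ between $s_m$ and $t_m$ is at most $-1$, so $T'(s)\le-1$.

If $s<t$, then by (2.3) no $(u,v)$ near $(s,t)$ makes both $T(u)-v$ and $u-T(v)$ positive. Both are nonnegative at $(s,t)$. If the first were positive there, a small increase of $u$ would make both positive. If the second were, a small decrease of $v$ would do so. This proves the equalities. If $T'(s)\ge0$, both functions have positive derivative in the direction $(1,-\varepsilon)$ for small $\varepsilon>0$. If $T'(t)\ge0$, the same is true of the direction $(\varepsilon,-1)$. This proves (2.4).

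Take $s'<s$ close to $s$, and put $t''=T(s')>t$. If $T(t'')\le s'$, then $\Lambda(s',t'')\ge\lambda^*$, contrary to the minimality of $s$. Hence $T(t'')>s'$. We can therefore choose $t'$ slightly larger than $t''$, and $\eta>0$, so that

$$T(s')<t',\qquad T(t')>s',\qquad T'<0\ \text{ on }[s',s+\eta]\cup[t-\eta,t'].$$

Fix $\lambda\in(0,\lambda^*)$ so close to $\lambda^*$ that $T_\lambda$ also has these three properties. For large $m$ we have $\lambda_m>\lambda$, $s_m\in(s',s+\eta)$ and $t_m\in(t-\eta,t')$. By (2.3), $T_\lambda(s_m)>t_m$ and $T_\lambda(t_m)<s_m$. Since $T_\lambda$ decreases on $I=[s',s_m]$ and on $J=[t_m,t']$, these intervals form a trap. ∎

For a bounded measurable $g\ge0$ with compact support, define the continuous functions

$$\Psi_g(t)=\int\psi(x-t)g(x)\,dx,\qquad R_g(t)=\int r(x-t)g(x)\,dx.$$

We say that $g$ has a trap if $(\Psi_g,R_g)$ has one. Multiplying $g$ by a positive constant does not affect this.

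**Lemma 2.4.** *Assume A.1 and A.2. Suppose that for some $h>0$ no $a\in[0,1]$ makes (1.5) true for almost all $x$. Then some $g$ has a trap.*

*Proof.* Let $\varphi$ be a smooth even probability density with small support, nonincreasing on $(0,\infty)$. Put $\psi_1=\psi*\varphi$ and $r_1=r*\varphi$. To *place mass $p$ at $m$* will mean to add $p\varphi(\cdot-m)$ to $g$. This adds $p\psi_1(m-t)$ to $\Psi(t)=\Psi_g(t)$, and $pr_1(m-t)$ to $R(t)=R_g(t)$. There are three cases.

(a) *$r\ge0$ almost everywhere, and either $\psi_\infty=0$ or $\int r\,dx=\infty$.* Consider the vectors

$$\big(\psi(x)-hr(x),\ -\psi(x-h)-hr(x-h)\big),$$

where $x$ and $x-h$ are continuity points of $r$. If their convex hull missed the open positive quadrant, a separating line would have a normal $(a,1-a)$ with $0\le a\le1$. Then (1.5) would hold at all these $x$. So some finite convex combination of the vectors lies in that quadrant.

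Place the weights of this combination at the corresponding points. If the support of $\varphi$ is small enough, (2.2) holds. The other hypotheses of Lemma 2.3 follow from A.1 and the sign of $r$. So $(\Psi,R+\lambda)$ has a trap for some $\lambda>0$.

Now add $\lambda 1_{[-M,M]}/\int_{-M}^M r$ to $g$. Since $\psi$ is odd, $\Psi(t)$ and $R(t)$ change by

$$-\lambda\int_{M-t}^{M+t}\psi\Big/\int_{-M}^M r\qquad\text{and}\qquad \lambda\int_{-M-t}^{M-t}r\Big/\int_{-M}^M r .$$

As $M\to\infty$, these tend to $0$ and $\lambda$, uniformly for bounded $t$. So the new $g$ has a trap for large $M$.

In the other two cases we shall find $g$ and $L>0$ such that $\Psi(\pm L)\ne0$ and

$$\Psi(\mp L)=\pm2L\,R(\mp L),\qquad \Psi'(\mp L)+R(\mp L)=\pm2L\,R'(\mp L). \tag{2.5}$$

Then $R(\pm L)\neq0$, the map $T$ exchanges $-L$ and $L$, and $T'(\pm L)=0$. Small intervals of equal length centered at $\pm L$ therefore form a trap.

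(b) *$r\ge0$ almost everywhere, $\psi_\infty>0$ and $\int r\,dx<\infty$.* The function $\ell=r_1+|r_1'|$ is integrable and tends to zero at infinity. Averaging over $[-L/2,L/2]$ gives points $z_L$ in that interval such that

$$L[\ell(z_L+L)+\ell(z_L-L)]\to0\quad\text{as }L\to\infty.$$

Choose $m_1,m_2$ with $r_1'(m_1)>0>r_1'(m_2)$. Since $r_1\ge0$, we have $r_1(m_i)>0$. Place mass 1 at $z_L$, masses $p_i/(2L)$ at $-L+m_i$, and masses $q_i/(2L)$ at $L+m_i$.

Now (2.5) is a system of four linear equations in $p_1,p_2,q_1,q_2$. As $L\to\infty$, its coefficients and constant terms converge to those of

$$\sum p_ir_1(m_i)=\sum q_ir_1(m_i)=\psi_\infty,\qquad \sum p_ir_1'(m_i)=\sum q_ir_1'(m_i)=0.$$

The limit system is nonsingular and its solution is positive. Hence for large $L$ the system (2.5) has a positive solution, which stays bounded. For this solution, $\Psi(\mp L)\to\pm\psi_\infty\ne0$.

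(c) *$r$ is negative on an interval.* By A.2, $r$ is even, tends to zero at infinity, and is positive on another interval. For $\varphi$ with small support, $r_1$ takes both signs and $\psi_1\not\equiv0$. Moreover, for $x>0$,

$$\psi_1(x)=\int_0^\infty\psi(y)[\varphi(x-y)-\varphi(x+y)]\,dy\ge0.$$

The functions $r_1$, $r_1'$ and $\psi_1+\psi_\infty$ are linearly independent. The first two are independent by parity. If the third were a combination of them, letting $x\to\infty$ would give $\psi_\infty=0$, and parity would give $\psi_1=\beta r_1'$ with $\beta\neq0$. Then $r_1$ would be monotone on $(0,\infty)$ with limit zero, and could not take both signs.

Choose finitely many points $m_i$ on which these three functions are independent. Include a maximum point of $r_1$, a minimum point, and a pair $\pm m$ with $r_1'(m)\ne0$. The vectors $(r_1(m_i),r_1'(m_i))$ then generate the plane as a convex cone. So the rank two system

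$$\sum p_ir_1(m_i)=\sum p_ir_1'(m_i)=0 \tag{2.6}$$

has a solution $p^*$ with all coordinates positive. By independence, we may perturb this solution so that also $\sum p_i^*(\psi_1(m_i)+\psi_\infty)\ne0$.

Place mass $p_i$ at each of the points $\pm(L-m_i)$. Then $\Psi$ is odd and $R$ is even, so it suffices to satisfy (2.5) at $-L$. After division by $2L$, these are two homogeneous linear equations in $p$, converging to (2.6) as $L\to\infty$. Since the limit has full rank, they have solutions $p(L)\to p^*$. These are positive for large $L$, and

$$\Psi(-L)\to\sum p_i^*(\psi_1(m_i)+\psi_\infty)\ne0.\qquad∎$$

*Proof of Theorem 2.1.* Put $\Psi(t)=\sum\psi(x_i-t)$ and $R(t)=\sum r(x_i-t)$. If $\Psi(t)\ne0$ then $R(t)>0$, so the iteration is well defined. We may suppose that no iterate is a root.

Let $j$ be rising and $k$ falling, with $h=t_k-t_j>0$. Apply (1.5) for $\kappa r$ at $x=x_i-t_j$, and sum over $i$. This gives

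$$\kappa h\,[aR(t_j)+(1-a)R(t_k)]\ge aR(t_j)d_j+(1-a)R(t_k)d_k,$$

which implies (2.1). By A.1, a rising term is smaller than $\max x_i$ and a falling term is larger than $\min x_i$. So an eventually monotone sequence of iterates is bounded, and Lemma 2.2 shows that $(t_j)$ converges in every case. Finally, $\Psi(t_j)=R(t_j)(t_{j+1}-t_j)\to0$, so the limit is a root. ∎

*Proof of Theorem 2.2.* By Lemma 2.4, some bounded probability density $g$ with compact support has a trap $I,J$. We first modify $g$, keeping the trap, so that its mean or median is the midpoint of $I$.

For the mean, replace $g$ by $(1-\eta)g+\eta1_{[z,z+1]}$. Since $\psi$ and $r$ are bounded, there is $\eta>0$ for which the trap persists whatever $z$ is. Then choose $z$ to give the required mean.

For the median, first add a small positive constant on $I$. Then add a multiple of $1_{[z,z+1]}$, with $z$ on the appropriate side, so that the masses on the two sides of the midpoint are equal. By A.4, the effect of this last addition on $\Psi_g$ and $R_g$ tends to zero uniformly on $I\cup J$ as $|z|\to\infty$. Take $|z|$ large and normalize. The resulting distribution function is below $1/2$ at the left end of $I$ and above $1/2$ at the right end.

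Divide an interval containing the support of $g$ into $N$ equal cells $Q_l$, and put $p_l=\int_{Q_l}g$. Then

$$\sup_{t\in I\cup J}\ \sum_l p_l\operatorname*{osc}_{x\in Q_l}r(x-t)\to0\quad\text{as }N\to\infty.$$

Indeed, the cells within distance $\delta$ of a discontinuity of $r(\cdot-t)$ have total mass $O(\delta+1/N)$, uniformly in $t$, and uniform continuity applies on the others. The same limit holds for $\psi$.

Choose nonnegative integers $n_l$ with $\sum n_l=n$ and $|n_l-np_l|\le1$. Consider any sample with $n_l$ points in $Q_l$ for each $l$. If $N$ is fixed large enough and $n$ is large, then $n^{-1}\sum\psi(x_i-t)$ and $n^{-1}\sum r(x_i-t)$ are as close as we please to $\Psi_g$ and $R_g$ on $I\cup J$. The sample mean and the empirical distribution function are likewise close to the mean and distribution function of $g$. Hence $t_0\in I$, and the iterates alternate between $I$ and $J$. Such samples have probability at least $(\min_l P(x_1\in Q_l))^n$, and the minimum is positive by A.3. ∎

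*Proof of Theorem 2.3.* (i) Let $D$ be a symmetric set, with finite complement, at each point of which $r$ is continuous and $\psi$ is continuously differentiable. By Theorem 2.2, for every $h>0$ there is an $a$ for which (1.5) holds almost everywhere. It then holds whenever $x$ and $x-h$ belong to $D$.

Let $x>y$ be in $D$ and let $h=x-y$. Adding (1.5) at the points $x$ and $-y$ gives

$$a[r(x)+r(-y)]+(1-a)[r(y)+r(-x)]\ge c(x,y).$$

If $r$ is even, this says that

$$r(x)+r(y)\ge c(x,y). \tag{2.7}$$

If $r$ is not even, it is nonnegative, and we obtain

$$r(x)+r(-x)+r(y)+r(-y)\ge c(x,y).$$

Both inequalities extend to all $x,y\in D$ by symmetry and continuity. Integrating against an arbitrary coupling gives $2\int r\,dF\ge W$ and $4\int r\,dF\ge W$, respectively. Since $W\ge\alpha>0$, (1.7) follows.

(ii) Redefine $c(x,x)=\|\psi'\|$ at the exceptional points of A.1. This makes $c$ upper semicontinuous, and does not change $W$ because $F$ is continuous. By Lemma 2.1 there are bounded continuous $u,v$ with $u(x)+v(y)\ge c(x,y)$ and $\int(u+v)\,dF<2\gamma$. Put

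$$r_0(x)=\tfrac14[u(x)+v(x)+u(-x)+v(-x)].$$

Since $c(x,y)=c(y,x)=c(-x,-y)$, the function $r_0$ satisfies (2.7), and $\int r_0\,dF<\gamma$. Taking $y=-x$ shows that any even solution of (2.7) is at least $w/2$ away from zero. In particular $r_0\ge0$.

Considering separately the cases $|x-y|\ge|x|/2$ and $|x-y|<|x|/2$, we get

$$\sup_y c(x,y)\le\max\Big\{4\|\psi\|/|x|,\ \sup_{|z|\ge|x|/2}|\psi'(z)|\Big\}$$

for large $|x|$. So there is an even continuous $b\ge0$, tending to zero at infinity, with $b(x)\ge\sup_y c(x,y)$ for all $x$.

The function $\tilde r=\min(r_0,b)$ is even and still satisfies (2.7). It is therefore positive wherever $\psi\neq0$, and $\kappa=\gamma^{-1}\int\tilde r\,dF$ lies in $(0,1)$. Since (2.7) is (1.5) with $a=1/2$, Theorem 2.1 applies to $r=\tilde r/\kappa$. For the last assertion, take $\gamma=\alpha$ if $\alpha>W/2$, and let $\gamma\downarrow W/2$ otherwise.

(iii) For $x\ne y$,

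$$w(x)+w(y)-2c(x,y)=\frac{(x^2-y^2)(w(y)-w(x))}{(x-y)^2}\ge0. \tag{2.8}$$

By continuity, $w(x)\ge c(x,x)$ outside a finite set. Hence $W\le\int w\,dF$, and the coupling $Y=-X$ gives equality. By (2.8), Theorem 2.1 applies to $w/\omega$ with $\kappa=\omega/2$ and $a=1/2$. ∎

*Proof of Theorem 2.4.* (i) Fix $0<\eta<1/2$ and put $q=w(x_0)/2+\eta$. Choose $0<\delta<x_0/4$ such that, for $x,y$ in $B=[x_0-\delta,x_0+\delta]$, we have $|\psi'(x)|\le\eta$ and $\psi(x)\le q(x+y)$. Put

$$r_0=\frac{q}{1-\eta}\ \text{ on }B,\qquad r_0=\eta\ \text{ on }-B,\qquad r_0=M\ \text{ elsewhere},$$

where $M=\max\{1,\|\psi'\|,\|\psi\|/(\eta x_0)\}$. We verify (1.5) for $r_0$, writing $y=x-h$.

If $|h-2x_0|>2\delta$, take $a=1/2$. Either $x$ and $y$ lie in the same one of the intervals $\pm B$, and then $c(x,y)\le\eta$, or $r_0$ equals $M$ at one of them. In both cases (2.7) holds.

If $|h-2x_0|\le2\delta$, take $a=1-\eta$. When $x\in B$ and $y\in-B$, the left side of (1.5) is at least $qh$, and the right side is $a\psi(x)+(1-a)\psi(|y|)\le qh$. Otherwise $r_0$ equals $M$ at one of the points, and the left side is at least $h\eta M\ge\|\psi\|$.

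Suppose that $\psi$ vanishes outside $[-A,A]$, with $A\ge2x_0$. We may then set $r_0=0$ for $|x|>A+\max(3x_0,\|\psi\|/\eta)$. Indeed, let one point of a pair lie in this region. If the other is outside $[-A,A]$, the right side of (1.5) is zero. If it is inside, then $a=1/2$ and $c(x,y)\le\eta$, so (2.7) holds.

By Theorem 2.1, $r=(1+\eta)r_0$ is universally convergent.

Let $\Phi$ be the standard normal law, so that $\int\psi'd\Phi=\int x\psi\,d\Phi>0$. Put $F=(1-\tau)U+\tau\Phi$, where $U$ is uniform on $\{x:||x|-x_0|\le\delta'\}$. Choose $\delta'<\min(\delta,\tau)$ so small that $|\int\psi'dU|<\tau\int\psi'd\Phi$. Then A.3 and A.5 hold. As $\tau\to0$,

$$\alpha\to0,\qquad W\ge\int w\,dF\to w(x_0),\qquad \int r\,dF\to\frac{1+\eta}{2}\Big(\frac q{1-\eta}+\eta\Big).$$

The last expression tends to $w(x_0)/4$ as $\eta\to0$. It suffices to choose first $\eta$ and then $\tau$ small.

(ii) By a change of scale we take $k=1$, so that $w(x)=\min(1,1/|x|)$. Let $f\not\equiv0$ be smooth with compact support in $(2,\infty)$. For small $\varepsilon>0$, the maps

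$$u_\pm(h)=h/2\pm\varepsilon f(h)$$

are increasing bijections of $[2,\infty)$ onto $[1,\infty)$. Call their inverses $h_\pm$, and define

$$r_\varepsilon=1/2\ \text{ on }[-1,1],\qquad r_\varepsilon(\pm u)=1/h_\pm(u)\ \text{ for }u\ge1.$$

The function $r_\varepsilon$ differs from $w/2$ only on a fixed compact subset of $\{|x|>1\}$, and the difference tends to zero in $C^2$. So $1/h_\pm$ are convex for small $\varepsilon$. Put

$$a(h)=1/2+\varepsilon f'(h),\qquad r^*=\max(r_\varepsilon,\varepsilon\|f'\|).$$

We verify (1.5) for $r^*$, again with $y=x-h$.

If $x\ge1$ and $y\le-1$, the right side is 1. The function $x\mapsto a/h_+(x)+(1-a)/h_-(h-x)$ is convex on $[1,h-1]$. At $x=u_+(h)$ its value is $1/h$, and its derivative is zero because $u_+'=a$ and $u_-'=1-a$. So the left side is at least 1.

If $x,y\ge1$ or $x,y\le-1$, the right side is at most $2\varepsilon|f'(h)|\le h\varepsilon\|f'\|$, which is at most the left side.

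Finally, let one of the two points lie in $[-1,1]$. The pairs of this kind for which $a$ or $r_\varepsilon$ depends on $\varepsilon$ lie in a fixed compact set, on which the other point is outside $[-1,1]$. On that set the inequality for $\varepsilon=0$ is strict by (2.8), so it persists for small $\varepsilon$. The remaining pairs are covered by (2.8) itself.

Substituting $x=\pm u_\pm(h)$ and integrating by parts, we obtain

$$\int\Big(r_\varepsilon-\frac w2\Big)dF=\int_2^\infty\frac{F(u_+(h))+F(u_-(h))-2F(h/2)}{h^2}\,dh\le-c_0\varepsilon^2$$

for some $c_0>0$, because $F''<0$ on $(0,\infty)$. For small $\varepsilon$, we also have

$$\int(r^*-r_\varepsilon)\,dF\le\varepsilon\|f'\|\,P\big(|x_1|>1/(2\varepsilon\|f'\|)\big)=o(\varepsilon^2).$$

By Theorem 2.3(iii), it follows that $\int r^*dF<W/2$ for small $\varepsilon$. Now apply Theorem 2.1 to $r=r^*/\kappa$, with $\kappa$ close to 1. ∎

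*Proof of Theorem 2.5.* For large $K$, let $\psi$ be odd with

$$\psi(x)=\min(x,1)+K^2\min((x-K)_+,1),\qquad x\ge0.$$

The function $1/2+K^21_{\{|x|\ge K\}}$ satisfies (2.7). Hence $W\le1+2K^2P(|x_1|\ge K)$, and this bound tends to 1. Also $\alpha\to2\Phi(1)-1>1/2$. So $2\alpha>W$ for large $K$, and Theorem 2.3(ii) with $\gamma=\alpha$ gives $\rho=0$.

Now let $r$ satisfy (1.4), with $\Gamma(0)=0$. Taking $y=-x$ gives $r(x)\ge0$ for $x\neq0$. Taking $y=2K+1$, for which $\Gamma(y)\ge K^3$, gives

$$r(x)\ge\frac{K^3-2K-3}{(2K+2)^2}\quad\text{for }|x|\le1.$$

Thus $\int r\,dF\to\infty$ and $\rho\to1$ as $K\to\infty$, uniformly over all such $r$. ∎

**References**

Allain, M., Idier, J. and Goussard, Y. (2006). *On Global and Local Convergence of Half-Quadratic Algorithms*, IEEE Trans. Image Process. **15**, 1130-1142.

Coppel, W. A. (1955). *The Solution of Equations by Iteration*, Proc. Cambridge Philos. Soc. **51**, 41-43.

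de Leeuw, J. and Lange, K. (2009). *Sharp Quadratic Majorization in One Dimension*, Comput. Statist. Data Anal. **53**, 2471-2484.

Huber, P. J. (1964). *Robust Estimation of a Location Parameter*, Ann. Math. Statist. **35**, 73-101.

Huber, P. J. (1981). *Robust Statistics*, Wiley, New York.

Klein, R. and Yohai, V. J. (1979). *Asymptotic Behavior of Iterative M-estimators for Location*, Bol. Soc. Bras. Mat. **10**, 27-42.

Klein, R. and Yohai, V. J. (1981). *Asymptotic Behavior of Iterative M-estimators for the Linear Model*, Comm. Statist. Theory Methods **10**, 2373-2388.

Nikolova, M. and Ng, M. K. (2005). *Analysis of Half-Quadratic Minimization Methods for Signal and Image Recovery*, SIAM J. Sci. Comput. **27**, 937-966.

Peng, L., Kümmerle, C. and Vidal, R. (2023). *On the Convergence of IRLS and Its Variants in Outlier-Robust Estimation*, Proc. IEEE/CVF Conf. Computer Vision and Pattern Recognition.

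Smale, S. (1985). *On the Efficiency of Algorithms of Analysis*, Bull. Amer. Math. Soc. **13**, 87-121.

Villani, C. (2009). *Optimal Transport: Old and New*, Springer, Berlin.
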